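# A fast eigenfunction transform for quantum integrable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an expansion in the first $N$ separated Laplace eigenfunctions of an ellipse or a triaxial ellipsoid can be evaluated at $N$ arbitrary points in $\mathcal O(N^{1+\delta})$ operations, after a precomputation. Here $\delta>0$ is arbitrary and the accuracy is any fixed negative power of $N$. This is a special case of a theorem on the joint eigenfunctions of $d$ commuting symmetric differential operators in $d$ dimensions, one of which is a Schrödinger operator. The coefficients need only be smooth, and the variables need not separate. The geometric hypothesis is that $\rho^{-\gamma}$ is locally integrable for all $\gamma<1$, where $\rho$ is the Jacobian of the principal symbols. On a closed manifold, if this holds for all $\gamma<2$, a randomized algorithm also computes an approximate eigenbasis for an energy window, together with its transform, in almost linear time. The stronger hypothesis holds for all analytic systems with nondegenerate singularities.

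## 1. Introduction

The Dirichlet eigenfunctions of the unit disc are $J_\nu(j_{\nu,n}r)e^{\pm i\nu\theta}$, where $j_{\nu,n}$ is the $n$th positive root of the Bessel function $J_\nu$. Townsend [22] used asymptotic expansions to obtain a fast transform for the radial factors of order $0$, and identified the transition region of $J_\nu$ as the main difficulty at high order. The underlying task makes sense for the eigenfunctions $\varphi_n$ of any domain or manifold. It is to compute

$$f_k=\sum_{n=1}^N c_n\varphi_n(x_k),\qquad 1\le k\le N'. \tag{1.1}$$

Fast algorithms for (1.1) are known on the torus, the disc and the sphere, where a continuous symmetry reduces the sum to one-dimensional transforms. This reduction already fails on an ellipse, because both Mathieu factors of an eigenfunction depend on both separation constants. We show that integrability can take the place of symmetry.

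Let $M$ be a smooth $d$-dimensional Riemannian manifold without boundary, and let $h>0$ be the wavelength scale. A *quantum integrable system* is a tuple $P=(P_1,\dots,P_d)$ of commuting, formally self-adjoint differential operators, locally of the form

$$P_j=\sum_\alpha a_{j,\alpha}(x,h)(-ih\partial)^\alpha,\qquad P_1=-h^2\Delta+V(x).$$

The coefficients are smooth in $x$ and polynomial in $h$. The principal symbols $p_j=\sum_\alpha a_{j,\alpha}(x,0)\xi^\alpha$ form a map $p:T^*M\to\mathbb R^d$. A *joint eigenfunction* with *label* $\lambda\in\mathbb R^d$ is a smooth solution of $P_j\varphi=\lambda_j\varphi$, $1\le j\le d$.

Integrability normally includes the requirement that $\rho=|dp_1\wedge\dots\wedge dp_d|$ is nonzero almost everywhere. We use a quantitative version. For a compact set $\Lambda\subset\mathbb R^d$ and $\kappa\in\{1,2\}$, the condition is

> $(S_\kappa)$ There is an open set $\Lambda^+\supset\Lambda$ such that $\rho^{-\gamma}$ is locally integrable on $p^{-1}(\Lambda^+)$ for every $0<\gamma<\kappa$.

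This places no restriction on caustics, and it allows unstable orbits and separatrices. We treat three tasks, each to an accuracy that is any fixed power of $h$ or $1/N$.

1. **Joint eigenfunction expansions** (Theorem 4.3). Under $(S_1)$, the sums (1.1) at points of a compact set cost $\mathcal O(h^{-\delta}(h^{-d}+N'))$ operations after a precomputation. The $\varphi_n$ must be polynomially bounded with labels in $\Lambda$. They must also be orthonormal on the compact set or have labels that do not cluster at scale $h$.
2. **Laplace eigenfunction transforms** (Corollaries 5.2 and 5.3). With $N'=N$, the cost after precomputation is $\mathcal O(N^{1+\delta})$ on closed manifolds whose Laplacian is integrable and satisfies $(S_1)$. The same holds on every ellipse and triaxial ellipsoid.
3. **Computation of the eigenfunctions** (Theorem 6.1). On a closed manifold, under $(S_2)$, a randomized algorithm finds an approximate joint eigenbasis and its transform from the coefficients of $P$ in $\mathcal O(h^{-d-\delta})$ operations.

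By Weyl's law, $h^{-d}$ is the natural size of $N$, so these bounds are almost linear.

The algorithm is a butterfly scheme that pairs boxes in phase space with cells in the space of labels. The main step is to bound the numerical rank of each block by a phase-space volume, including at singular points of $p$. No asymptotic formula for the eigenfunctions is used.

Throughout, $h$ is sufficiently small. Constants may depend on the system, the compact sets, $\delta$ and the accuracy exponent. We write $\mathcal O(h^\infty)$ for a quantity that is $\mathcal O(h^m)$ for every $m$, and call it negligible. Inner products are linear in the first argument. An operation is an arithmetic operation or an evaluation of a fixed smooth function, such as a cutoff or a coefficient of $P$.

Section 2 reviews earlier methods and Section 3 collects three estimates for wave packets. Sections 4, 5 and 6 deal with tasks 1, 2 and 3.

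## 2. Existing methods

### 2.1. Reduction to one dimension

Fast transforms on the sphere [12, 21] and the disc [17] apply the FFT in an angular variable and then treat the remaining one-dimensional problems. Hankel transforms of fixed order can be computed by combining asymptotic expansions with FFTs [3, 22]. This route relies on an angular factor that is independent of the eigenvalue.

### 2.2. Butterfly schemes

The butterfly scheme is due to Michielssen and Boag [18]. It was developed for special function transforms in [20] and for Fourier integral operators in [7]. The closest work to ours is by Beckman, Potter and O'Neil [4], who apply it to Laplace–Beltrami eigenfunctions on general surfaces. They note that the rank of the Fourier kernel between a frequency annulus and a disc grows with the radius of the annulus, even at fixed phase-space volume. Sorting by the Laplace eigenvalue alone therefore does not give bounded ranks. We sort by all $d$ eigenvalues. We know of no earlier almost linear algorithm for the ellipse.

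### 2.3. Semiclassical methods

Near a regular torus, joint eigenfunctions are described by Fourier integral operators [8], and such operators are sparse in frames of wave packets [6, 10]. That description breaks down near singular fibres of $p$, whose eigenfunctions cannot be omitted from (1.1). From this theory we use only the short-time propagation of wave packets [9].

## 3. Three estimates for wave packets

Fix compact sets $K\subset M$ and $\Lambda\subset\mathbb R^d$, and a number $A>0$. All joint eigenfunctions below satisfy $\|\varphi\|_{L^2(M)}\le h^{-A}$.

Cover $K$ by finitely many closed coordinate cubes, and work near one of them, $K_0$. After multiplying functions by the square root of the volume density, the $P_j$ are symmetric for Lebesgue measure. Let $K_1$ be a slightly larger cube and put
$$X=K_1\times[-C_0,C_0]^d.$$
We choose $C_0$ so that $p_1(x,\xi)-\lambda_1\ge c|\xi|^2$ when $x$ is near $K_1$, $|\xi|_\infty\ge C_0$ and $\lambda\in\Lambda$.

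Let $X'$ be a compact neighbourhood of $X$ over the chart. Multiply the Weyl symbol of $P_j$ by a real cutoff that equals $1$ near $X'$, and let $\tilde P_j$ be the Weyl quantization of the product. This is a bounded self-adjoint operator on $L^2(\mathbb R^d)$. We regard $\varphi$ as an element of $L^2(\mathbb R^d)$ by multiplying it by a real cutoff $\chi$ that equals $1$ near the projection of $X'$.

We need three facts about the Weyl quantization [26, Chap. 4]. If all derivatives of $a$ are bounded and $\ell$ is affine, then $\operatorname{Op}(a)$ is uniformly bounded on $L^2$, and
$$\tfrac ih[\operatorname{Op}(a),\operatorname{Op}(\ell)]=\operatorname{Op}(\{a,\ell\}),\qquad
2\operatorname{Op}(\ell a)=\operatorname{Op}(\ell)\operatorname{Op}(a)+\operatorname{Op}(a)\operatorname{Op}(\ell). \tag{3.1}$$

For $z\in\mathbb R^{2d}$ put $Y_z=h^{-1/2}((x,-ih\nabla)-z)$. A *wave packet centred at $z$* is a function $g$ with $\|Y_z^\alpha g\|\le C_\alpha$ for every product $Y_z^\alpha$ of components of $Y_z$, uniformly in $h$ and $z$. Since $Y_z-Y_{z'}=(z'-z)/\sqrt h$, wave packets centred at $z$ and $z'$ satisfy
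$$|\langle g,g'\rangle|\le C_m\big(1+|z-z'|/\sqrt h\big)^{-m}\qquad\text{for all }m. \tag{3.2}$$

By (3.1), $\operatorname{Op}(a)$ preserves wave packets, and each factor of the symbol that is affine and vanishes at the centre gains $\sqrt h$. Taylor's formula therefore gives, for $g$ centred at $z\in X'$,
$$(\tilde P-p(z))g=\sqrt h\,dp(z)Y_zg+h\,g', \tag{3.3}$$
where $g'$ is a $d$-tuple of wave packets centred at $z$.

For the same reason, a symbol that vanishes near $X'$ has a negligible effect on $g$. Hence $\tilde P_jg=P_j(\chi'g)+\mathcal O(h^\infty)$, where $\chi'$ equals $1$ near the projection of $X'$ and is supported where $\chi=1$. It follows that
$$[\tilde P_j,\tilde P_k]g=\mathcal O(h^\infty),\qquad \langle\varphi,(\tilde P_j-\lambda_j)g\rangle=\mathcal O(h^\infty). \tag{3.4}$$
The second estimate holds whenever the label $\lambda$ of $\varphi$ is bounded by a fixed power of $1/h$.

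### 3.1. Expansion in wave packets

Choose a real $w\in C_c^\infty((-\pi,\pi)^d)$ with $\sum_{m\in\mathbb Z^d}w(y-m)^2=(2\pi)^{-d}$. For lattice points $z=(x,\xi)\in\sqrt h\,\mathbb Z^{2d}$, define
$$g_z(y)=h^{-d/4}w\big((y-x)/\sqrt h\big)e^{i\xi\cdot y/h}.$$
Parseval's identity for Fourier series shows that $\sum_z|\langle u,g_z\rangle|^2=\|u\|^2$, as in [11]. For $B\subset\mathbb R^{2d}$, write $T_Bu=(\langle u,g_z\rangle)_{z\in B}$, where $z$ runs over lattice points.

**Lemma 3.1.** *If $\varphi$ has its label in $\Lambda$, then $\varphi=T_X^*T_X\varphi+\mathcal O(h^\infty)$ uniformly on $K_0$.*

*Proof.* Only points $z=(x,\xi)$ with $x\in K_1$ contribute on $K_0$. Let $|\xi|_\infty\ge C_0$, and let $g$ have the form of $g_z$, with a window from a bounded set of smooth functions supported in $[-\pi,\pi]^d$. Direct differentiation gives
$$g=(P_1-\lambda_1)\frac{g}{p_1(y,\xi)-\lambda_1}+\frac{\sqrt h}{|\xi|}\,g',$$
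with $g'$ of the same form. The first term is orthogonal to $\varphi$. Iterating gives $|\langle\varphi,g_z\rangle|\le C_mh^{-A}(\sqrt h/|\xi|)^m$, and we sum over $z$. $\square$

### 3.2. Propagation for short times

For $t\in\mathbb R^d$, let $U(t)=\exp(-it\cdot\tilde P/h)$. The propagation statement in part (a) below is classical [9], and we include its short proof.

**Lemma 3.2.** *Let $g$ be a wave packet centred at $z$. Suppose that $\operatorname{dist}(z,X)$, $|t|$ and $|t'|$ are $o(1)$ as $h\to0$. Then:*

*(a) $U(t)g$ is a wave packet whose centre $z_t$ satisfies*
$$\tfrac12|dp(z)^{\mathsf T}t|\le|z_t-z|\le2|dp(z)^{\mathsf T}t|.$$

*(b) Up to negligible errors, $\nabla_tU(t)g=-\frac ihU(t)\tilde Pg$ and $U(t')U(t)g=U(t'+t)g$.*

*(c) For $\varphi$ as in (3.4), $\langle\varphi,U(t)g\rangle=e^{it\cdot\lambda/h}\langle\varphi,g\rangle+\mathcal O(h^\infty)$.*

*Proof.* Let $v$ be the Hamiltonian vector field of the principal symbol of $t\cdot\tilde P$. Let $z(\sigma)$, $0\le\sigma\le1$, be its trajectory from $z$, and put $z_t=z(1)$. The Lipschitz constant of $v$ is $o(1)$, so $z_t-z=v(z)+o(|v(z)|)$. Moreover $|v(z)|=|dp(z)^{\mathsf T}t|$.

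The operator $\mathcal D=\partial_\sigma+\frac iht\cdot\tilde P$ annihilates $g(\sigma)=U(\sigma t)g$. By (3.1),
$$[\mathcal D,Y_{z(\sigma)}]=h^{-1/2}\operatorname{Op}\big(v-v(z(\sigma))+\mathcal O(h)\big).$$
By Taylor's formula, each component is a sum of operators $\operatorname{Op}(a)$ and $\operatorname{Op}(a)Y_{z(\sigma),k}$, where all derivatives of $a$ are bounded. Consequently
$$\|\mathcal DY_{z(\sigma)}^\alpha g(\sigma)\|\le C\sum_{|\beta|\le|\alpha|}\|Y_{z(\sigma)}^\beta g(\sigma)\|.$$
Unitarity and Gronwall's inequality prove (a).

For (b), Duhamel's formula gives
$$\partial_{t_j}U(t)=-\frac ih\int_0^1U((1-\sigma)t)\tilde P_jU(\sigma t)\,d\sigma,$$
$$[\tilde P_j,U(\sigma t)]=-\frac ih\int_0^\sigma U((\sigma-\sigma')t)[\tilde P_j,t\cdot\tilde P]U(\sigma't)\,d\sigma'.$$
By (a) and (3.4), the second expression is negligible on $g$. This proves the derivative formula. That formula shows in turn that the $\sigma$-derivative of $U(t'+\sigma t)U((1-\sigma)t)g$ is negligible, which gives the group law.

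For (c), the $\sigma$-derivative of $e^{-i\sigma t\cdot\lambda/h}\langle\varphi,U(\sigma t)g\rangle$ is negligible by (a) and (3.4). $\square$

### 3.3. The spectral content of a wave packet

Fix $0<\delta_0<1/10$ and put $R=\lceil h^{-\delta_0}\rceil$. Let $\lambda_0$ range over a bounded subset of $\mathbb R^d$, and let $hR^2\le\eta\le1$. For real $G\in C_c^\infty(\mathbb R^d)$, the Weyl functional calculus [1] defines a bounded self-adjoint operator
$$F[G]=(2\pi)^{-d}\int\hat G(s)W(s)\,ds,\qquad W(s)=\exp\big(is\cdot(\tilde P-\lambda_0)/\eta\big).$$

The region $|s|>R$ contributes negligibly. The rest corresponds to times $|t|\le hR/\eta\le1/R$, so Lemma 3.2 applies. Thus, up to a negligible error, $F[G]g$ is a superposition of wave packets centred within $\mathcal O(hR/\eta)$ of the centre of $g$. Parts (b) and (c) give
$$F[G']F[G]g=F[G'G]g+\mathcal O(h^\infty),\qquad
\langle\varphi,F[G]g\rangle=G\Big(\frac{\lambda-\lambda_0}\eta\Big)\langle\varphi,g\rangle+\mathcal O(h^\infty). \tag{3.5}$$

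The next estimate is uniform in the rank of $dp(z)$.

**Lemma 3.3.** *Let $\operatorname{dist}(z,X)=o(1)$, and put*
$$\Gamma_z=\big(I+h\eta^{-2}dp(z)\,dp(z)^{\mathsf T}\big)^{1/2},\qquad
\omega_z=\Gamma_z^{-1}\frac{p(z)-\lambda_0}{\eta}.$$
*Then, for every $m$,*
$$\|F[G]g_z\|^2\le\frac{C_m}{\det\Gamma_z}(1+|\omega_z|)^{-m}+\mathcal O(h^\infty).$$

*Proof.* For a Schwartz function $k$ and a wave packet $g$ centred at $z$, let
$$\mathcal I(k,g)=\int k(s)\langle W(s)g,g_z\rangle\,ds.$$
By (3.5), $\|F[G]g_z\|^2$ has this form up to a negligible error.

For $|s|\le R$, Lemma 3.2(a) and (3.2) bound the inner product by $C_m(1+\sqrt h\,|dp(z)^{\mathsf T}s|/\eta)^{-m}$. Since
$$|\Gamma_zs|^2=|s|^2+h\eta^{-2}|dp(z)^{\mathsf T}s|^2,$$
the integrand is at most $C_m(1+|\Gamma_zs|)^{-m}$ there. Hence
$$|\mathcal I(k,g)|\le C/\det\Gamma_z+\mathcal O(h^\infty). \tag{3.6}$$

The matrices $\sqrt h\,\eta^{-1}\Gamma_z^{-1}dp(z)$ and $\Gamma_z^{-1}$ have norm at most $1$, and $h\le\eta$. By (3.3), the components $g^{(j)}$ of $\eta^{-1}\Gamma_z^{-1}(\tilde P-p(z))g$ are therefore wave packets centred at $z$. Integration by parts and Lemma 3.2(b) give
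$$(\omega_z)_j\,\mathcal I(k,g)=i\,\mathcal I\big((\Gamma_z^{-1}\nabla k)_j,g\big)-\mathcal I(k,g^{(j)})+\mathcal O(h^\infty).$$
Apply this identity $m$ times and then use (3.6). $\square$

## 4. A fast evaluation scheme for joint eigenfunction expansions

By Lemma 3.1, the main work in (1.1) is to compute $\sum_nc_nT_X\varphi_n$. The rows of this matrix-vector product are indexed by points of $X$, and the columns by labels.

At level $i$ we divide $X$ into $R^{2di}$ congruent *boxes* $B$. We divide $\mathbb R^d$ into half-open cubic *cells* $Q$ of side $\eta_i$, with centres $\lambda_Q$, and retain the cells that meet $\Lambda$. Both families are nested. As $i$ increases, the boxes shrink and the cells grow. Table 1 lists the parameters.

| Parameter | Meaning | Value |
|---|---|---|
| $R$ | Ratio between levels | $\lceil h^{-\delta_0}\rceil$ |
| $\eta_i$ | Side of a cell at level $i$ | $hR^{i+2}$ |
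| $r_i$ | Propagation distance | $R^{-i-1}+R\sqrt h$ |
| $i_*$ | Last level | Largest $i$ with $R^{-i}\ge R\sqrt h$ |

*Table 1. Algorithmic parameters. The levels are $0\le i\le i_*$.*

The number of levels is bounded independently of $h$. We have $r_i=o(1)$, $r_i\le2R^{-i}$ and $\sqrt h\le\eta_{i_*}\le R\sqrt h$. In the notation $R^{\mathcal O(1)}$, the exponent depends only on $d$.

### 4.1. The rank of a block

For a box and a cell of the same level $i$, and a sufficiently large constant $C$, define
$$S_{B,Q}=\{z:\operatorname{dist}(z,B)\le Cr_i,\ |p(z)-\lambda_Q|\le CR\eta_i\},$$
$$b(B,Q)=CR^{2d}h^{-d}\operatorname{vol}(S_{B,Q}).$$
The following proof counts singular values by a trace, in the manner of Landau [16].

**Proposition 4.1.** *Fix $a>0$. For small $h$ there is a subspace $E_{B,Q}$ of dimension at most $b(B,Q)$ such that $\operatorname{dist}(T_B\varphi,E_{B,Q})\le h^a$ for every joint eigenfunction $\varphi$ with label in $Q$ and norm at most $h^{-A}$.*

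*Proof.* Take $\lambda_0=\lambda_Q$ and $\eta=\eta_i$. Fix a smooth $G$ with $0\le G\le1$, equal to $1$ on $[-1,1]^d$ and supported in $[-\frac32,\frac32]^d$. Let $G'$ be a real cutoff equal to $1$ on the support of $G$. Write $F=F[G]$ and $F'=F[G']$.

Let $E_{B,Q}$ be spanned by the left singular vectors of $T_BF$ whose singular values exceed $\tau=h^{a+A+1}$. By (3.5), $T_B\varphi=T_BF\varphi+\mathcal O(h^\infty)$. This gives the required approximation.

To bound the dimension, let $y\in E_{B,Q}$ and put
$$u=FT_B^*y=\sum_{z\in B}y_zFg_z,$$
so that $\|u\|\ge\tau\|y\|$. Let $B^+$ be the neighbourhood of $B$ whose radius is a suitable fixed multiple of $r_i$. By Section 3.3 and (3.2),
$$T_{B^+}^*T_{B^+}u=u+\mathcal O(h^\infty)\|y\|,\qquad F'u=u+\mathcal O(h^\infty)\|y\|.$$
Since $\tau$ is a fixed power of $h$, we obtain $\|F'T_{B^+}^*T_{B^+}u\|\ge\frac12\|u\|$ on a space of dimension $\dim E_{B,Q}$. Taking the Hilbert–Schmidt norm gives
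$$\tfrac14\dim E_{B,Q}\le\|F'T_{B^+}^*\|_{\rm HS}^2=\sum_{z\in B^+}\|F'g_z\|^2. \tag{4.1}$$

By Lemma 3.3, the terms with $|\omega_z|>R$ are negligible. Suppose that $|\omega_z|\le R$. We have $\Gamma_z^2=ZZ^{\mathsf T}$ with $Z=[\sqrt h\,\eta^{-1}dp(z)\ \ I]$, so there are $y_0\in\mathbb R^{2d}$ and $y_1\in\mathbb R^d$ with
$$\lambda_Q-p(z)=\sqrt h\,dp(z)y_0+\eta y_1,\qquad|y_0|,|y_1|\le R.$$

Consider the points $z'=z+\sqrt h(y_0+y')$ with $|y'|\le1$ and $\sqrt h\,|dp(z)y'|\le\eta$. They lie within $2R\sqrt h$ of $z$, and Taylor's formula gives
$$|p(z')-\lambda_Q|\le R\eta+\eta+\mathcal O(hR^2)=\mathcal O(R\eta).$$
Thus they belong to $S_{B,Q}$. If $\sigma_1,\dots,\sigma_d$ are the singular values of $dp(z)$, these points fill a volume of at least
$$c\,h^d\prod_{j=1}^d\min\Big(1,\frac{\eta}{\sqrt h\,\sigma_j}\Big)\ge\frac{c\,h^d}{\det\Gamma_z}.$$

Each $z'$ arises from $\mathcal O(R^{2d})$ lattice points $z$. By Lemma 3.3, the right side of (4.1) is therefore
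$$\mathcal O\big(R^{2d}h^{-d}\operatorname{vol}(S_{B,Q})\big)+\mathcal O(h^\infty).$$
The negligible term can be absorbed because the dimension is an integer. $\square$

### 4.2. The sum of the ranks

Some blocks have large rank. The next lemma shows that there are few of them. The passage from smooth maps to polynomials follows an idea of Yomdin [25].

**Lemma 4.2.** *Let $0<\gamma\le2$, and suppose that $\rho^{-\gamma}$ is locally integrable on $p^{-1}(\Lambda^+)$. At every level,*
$$\sum_{B,Q}b(B,Q)^{1+\gamma}\le R^{\mathcal O(1)}h^{-d}.$$

*Proof.* Write $S=S_{B,Q}$. We first show that
$$\int_S\rho\le CR^{5d}h^d. \tag{4.2}$$
Cover $X'$ by $\mathcal O(R^{2d})$ cubes of side $1/R$. On each cube, a Taylor polynomial $\hat p$ of degree $m=\lceil d/\delta_0\rceil$ approximates $p$ and $dp$ to within $\mathcal O(h^d)$. Up to this error and a constant factor, $\rho$ is bounded by the sum of the absolute values of the $d\times d$ minors of $d\hat p$.

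Each minor is, up to sign, the Jacobian of a map $z\mapsto(\hat p(z),z'')$, where $z''$ consists of the other $d$ coordinates. By Bézout's theorem, each point has at most $m^d$ regular preimages. The image of the part of $S$ in the cube has volume
$$\mathcal O\big((R\eta_i)^dR^{-id}\big)=\mathcal O(R^{3d}h^d).$$
The area formula, summed over minors and cubes, proves (4.2).

Hölder's inequality now gives
$$\operatorname{vol}(S)^{1+\gamma}\le\Big(\int_S\rho\Big)^\gamma\int_S\rho^{-\gamma}\le R^{\mathcal O(1)}h^{d\gamma}\int_S\rho^{-\gamma}.$$
All the sets $S_{B,Q}$ lie in one compact subset of $p^{-1}(\Lambda^+)$, and each point belongs to $\mathcal O(R^d)$ of them. Summing completes the proof. $\square$

Each $b(B,Q)$ is at most $R^{\mathcal O(1)}h^{-d}$. Given $\delta>0$, we can therefore take $\gamma$ close to $\kappa$ and $\delta_0$ small to obtain
$$R^{\mathcal O(1)}\sum_{B,Q}b(B,Q)^{1+\kappa}=\mathcal O(h^{-d-\delta})\qquad\text{under }(S_\kappa). \tag{4.3}$$

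### 4.3. The algorithm

**Theorem 4.3.** *Let $P$ be a quantum integrable system on $M$. Let $K\subset M$ and $\Lambda\subset\mathbb R^d$ be compact, assume $(S_1)$, and fix $\delta,A>0$. Let $\varphi_1,\dots,\varphi_N$ be joint eigenfunctions with labels $\lambda_n\in\Lambda$ and $\|\varphi_n\|_{L^2(M)}\le h^{-A}$. Suppose that one of the following holds:*

- *the $\varphi_n$ are orthonormal in $L^2(K)$;*
- *every cube of side $h$ contains at most $A$ labels, counted with multiplicity.*

*Then, for small $h$ and any $x_1,\dots,x_{N'}\in K$, the sums (1.1) can be computed with errors at most $h^A\|c\|_1$ in*
$$\mathcal O\big(h^{-\delta}(h^{-d}+N')\big)$$
*operations. The algorithm uses $\mathcal O(h^{-d-\delta})$ precomputed numbers, which depend neither on $c$ nor on the points.*

*Proof.* Assign each $x_k$ to a coordinate cube that contains it, and treat the cubes separately. Take the subspaces of Proposition 4.1 with $a$ large, and let $\Pi_{B,Q}$ be the orthogonal projections onto them.

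*The recursion.* At level $0$ set
$$y_{X,Q}=\sum_{\lambda_n\in Q}c_n\Pi_{X,Q}T_X\varphi_n.$$
At level $i\ge1$, let $B'$ be the box of level $i-1$ that contains $B$, and set
$$y_{B,Q}=\Pi_{B,Q}\sum_{Q'\subset Q}y_{B',Q'}\big|_B, \tag{4.4}$$
where $Q'$ runs over cells of level $i-1$. Restrictions and projections are contractions, so induction gives
$$\Big\|y_{B,Q}-\sum_{\lambda_n\in Q}c_nT_B\varphi_n\Big\|\le(i+1)h^a\sum_{\lambda_n\in Q}|c_n|.$$

At the last level, define $y$ by $y|_B=\sum_Qy_{B,Q}$. By Lemma 3.1, $T_X^*y$ differs from $\sum_nc_n\varphi_n$ on $K_0$ by at most $h^{a-\mathcal O(1)}\|c\|_1$. We choose $a$ to meet the accuracy goal.

*The cost of the recursion.* Store each $y_{B,Q}$ in an orthonormal basis of $E_{B,Q}$, and omit the pairs with $E_{B,Q}=0$. Each term of (4.4) is then a product with a precomputed matrix of size $\dim E_{B,Q}\times\dim E_{B',Q'}$. Each pair occurs in $R^{\mathcal O(1)}$ terms. The total cost is at most $R^{\mathcal O(1)}\sum b(B,Q)^2$, which is bounded by (4.3). The same bound covers the formation of $y$, since a box of the last level contains $R^{\mathcal O(1)}$ lattice points.

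*The cost of level $0$.* If $Q$ contains $n_Q$ labels, the cost is at most $\sum_Qn_Q\,b(X,Q)$. Under the second hypothesis, $n_Q\le R^{\mathcal O(1)}$, and only the cells with $b(X,Q)\ge1$ incur any work.

Under the first hypothesis, let $b_Q$ be the sum of $b(X,Q)$ over all coordinate cubes. By Lemma 3.1 and Proposition 4.1, the $n_Q$ orthonormal functions lie within distance $\frac12$ of a subspace of $L^2(K)$ of dimension at most $b_Q$. Bessel's inequality gives $\frac34n_Q\le b_Q$. In both cases, (4.3) bounds the cost.

*Evaluation.* Collect the terms of $T_X^*y=\sum_zy_zg_z$ that have the same spatial centre. This gives $\mathcal O(h^{-d/2})$ windowed trigonometric polynomials, each with $\mathcal O(h^{-d/2})$ terms. Each $x_k$ lies in a bounded number of windows.

The nonuniform FFT [13], in tensor-product form, evaluates a trigonometric polynomial of degree $m$ in each variable at $n$ points in $\mathcal O(m^d\log m+n\log^d(1/\epsilon))$ operations. Its error is $\epsilon$ times the $1$-norm of the coefficients. With $\epsilon$ a fixed power of $h$, this step costs $\mathcal O((h^{-d}+N')\log^d(1/h))$. $\square$

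**Remark 4.4.** The algorithm is a product of sparse matrices, so the transposed sums have the same cost and accuracy.

The precomputation needs no knowledge of the classical dynamics. Take the singular value decomposition of the block with columns $T_B\varphi_n$, $\lambda_n\in Q$, and truncate it at $\sqrt N h^a$. By Proposition 4.1, at most $b(B,Q)$ vectors remain, and they can serve as a basis of $E_{B,Q}$ after increasing $a$. Given the labels and the numbers $\langle\varphi_n,g_z\rangle$, this takes polynomial time.

## 5. Fast Laplace eigenfunction transforms

### 5.1. Checking the hypothesis

We use the normal form for a nondegenerate singular point of a real-analytic integrable system [23], [5, Chap. 1]. After local diffeomorphisms of phase space and of $\mathbb R^d$, the map $p$ splits into blocks in disjoint sets of variables. Each block is one of
$$\xi,\qquad x^2+\xi^2,\qquad x\xi,\qquad(x_1\xi_1+x_2\xi_2,\ x_1\xi_2-x_2\xi_1).$$

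**Proposition 5.1.** *If $p$ is real-analytic and all its singular points in $p^{-1}(\Lambda^+)$ are nondegenerate, then $(S_2)$ holds, and hence so does $(S_1)$.*

*Proof.* Locally, $\rho$ is comparable to a product with one factor for each block. The four types contribute $1$, $|z|$ on $\mathbb R^2$, $|z|$ on $\mathbb R^2$, and $|z|^2$ on $\mathbb R^4$. The power $-\gamma$ of each is locally integrable for $\gamma<2$. $\square$

This covers nonseparable systems such as the periodic Toda chain, whose singularities are nondegenerate [14].

Condition $(S_1)$ can often be checked without analyticity or nondegeneracy, since locally $\rho\ge c|\det(\partial p/\partial\xi)|$. For example, take a torus with the metric $(a(x_1)+b(x_2))(dx_1^2+dx_2^2)$, where $a$ and $b$ are any smooth periodic functions with $a+b>0$. The Laplacian commutes with $(b\partial_1^2-a\partial_2^2)/(a+b)$, and
$$|\det(\partial p/\partial\xi)|=4|\xi_1\xi_2|/(a+b).$$
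Hence $(S_1)$ holds on every such Liouville torus.

### 5.2. Closed manifolds

**Corollary 5.2.** *Let $D_1=-\Delta,D_2,\dots,D_d$ be commuting symmetric differential operators with smooth coefficients on a closed Riemannian manifold of dimension $d$. Suppose that, for their principal symbols, $\rho^{-\gamma}$ is locally integrable off the zero section for every $\gamma<1$. Let $(\varphi_n)$ be any orthonormal joint eigenbasis, ordered by Laplace eigenvalue, and fix $\delta,A>0$.*

*After a precomputation, the sums (1.1) at $N$ arbitrary points can be computed with errors at most $N^{-A}\|c\|_1$ in $\mathcal O(N^{1+\delta})$ operations.*

*Proof.* By Weyl's law, the square roots of the first $N$ eigenvalues are $\mathcal O(N^{1/d})$. Sum the terms for which this square root is below $N^{\delta/d}$ directly, using precomputed values.

Divide the remaining terms into $\mathcal O(\log N)$ groups with square roots in $(\frac1{2h},\frac1h]$, where $h$ is dyadic. For each group put $P_j=h^{m_j}D_j$, where $m_j$ is the order of $D_j$. By elliptic regularity, the labels lie in $\Lambda=[\frac14,1]\times[-C,C]^{d-1}$. Since $h\le N^{-\delta/d}$, a fixed power of $h$ meets the accuracy goal. Apply Theorem 4.3 with $K=M$ and a smaller $\delta$. $\square$

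### 5.3. Ellipses and ellipsoids

Theorem 4.3 is local. It therefore applies to a domain with boundary if the eigenfunctions continue across the boundary with polynomial growth.

Let $d\in\{2,3\}$ and $K=\{x:\sum_ix_i^2/a_i\le1\}$, with $a_1>\dots>a_d>0$. We recall the classical separation of variables [2, 19, 24]. The confocal coordinates are the roots
$$-a_1<s_1<-a_2<\dots<-a_d<s_d$$
of $\sum_ix_i^2/(a_i+s)=1$, and $K=\{s_d\le0\}$. Put $\alpha(s)=\prod_i(a_i+s)$ and $\mathcal L=4\alpha\partial_s^2+2\alpha'\partial_s$. The identity
$$\sum_{m=1}^dD_ms^{d-m}=-\sum_{j=1}^d\Big(\prod_{i\ne j}\frac{s-s_i}{s_j-s_i}\Big)\mathcal L_{s_j} \tag{5.1}$$
defines commuting symmetric second-order operators with polynomial coefficients on $\mathbb R^d$, with $D_1=-\Delta$.

For either the Dirichlet or the Neumann condition, $L^2(K)$ has an orthonormal basis of *separated eigenfunctions*. Each is even or odd in every $x_i$, and equals $\prod_ju_j(s_j)$ in the positive orthant. The real functions $u_j$ satisfy
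$$\mathcal Lu_j+qu_j=0, \tag{5.2}$$
where $q$ is a real polynomial, common to all $j$, with leading term $k^2s^{d-1}$. Here $k^2$ is the Laplace eigenvalue. These are the Mathieu functions when $d=2$ and the ellipsoidal wave functions when $d=3$.

**Corollary 5.3.** *The conclusion of Corollary 5.2 holds for the separated Dirichlet or Neumann eigenfunctions of any such ellipse or ellipsoid $K$.*

*Proof.* We repeat the dyadic argument with $M=\{s_d<1\}$ and $P_j=h^2D_j$. Three hypotheses of Theorem 4.3 need checking.

*The labels are bounded.* By (5.1), they are the coefficients of $h^2q$. Multiply (5.2) by $\operatorname{sgn}(\alpha)u_j/\sqrt{|\alpha|}$ and integrate over the range of $s_j$ in $K$. The boundary terms vanish by parity and the boundary condition, leaving
$$\int\operatorname{sgn}(\alpha)\,q\,\frac{u_j^2}{\sqrt{|\alpha|}}\,ds=4\int\sqrt{|\alpha|}\,(u_j')^2\,ds\ge0.$$
For $k>0$, it follows that $\alpha q$ is positive somewhere in each of the $d$ intervals. The sign of $\alpha$ alternates between intervals, so all $d-1$ roots of $q$ lie in $(-a_1,0)$. Hence the coefficients of $q$ are $\mathcal O(k^2)$. Moreover, $q$ is positive and increasing for $s\ge0$.

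*The continuation grows polynomially.* Near and outside $\partial K$, use the smooth coordinates $x_i=\sqrt{a_i+s_d}\,\theta_i$, with $\theta$ on the unit sphere. An eigenfunction has the form $u_d(s_d)\Theta(\theta)$, so solving (5.2) continues it to a joint eigenfunction on $M$.

In the variable $\sigma$ with $d\sigma=ds/(2\sqrt\alpha)$, the equation is $\ddot u+qu=0$. For $s\ge0$, the quantity $\mathcal E=\dot u^2+(q+1)u^2$ satisfies
$$\dot{\mathcal E}=2u\dot u+\dot qu^2\le\Big(1+\frac{\dot q}{q+1}\Big)\mathcal E.$$
It therefore grows by a factor $\mathcal O(1+k^2)$ on $0\le s\le1$. The $C^1(K)$ norm of the eigenfunction is polynomially bounded in $k$ by elliptic regularity. Hence so is its $L^2(M)$ norm.

*Condition $(S_1)$ holds.* Let $\xi_j$ be the components of $\xi$ in the orthonormal frame of the confocal coordinates. By (5.1),
$$\sum_mp_ms^{d-m}=\sum_j\xi_j^2\prod_{i\ne j}(s-s_i).$$
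With $\mathcal V=\prod_{i<j}(s_j-s_i)$, we have
$$\Big|\det\frac{\partial p}{\partial\xi}\Big|=2^d\,\mathcal V\prod_j|\xi_j|,\qquad
dx=2^{-d}\,\mathcal V\prod_j\frac{ds_j}{\sqrt{|\alpha(s_j)|}}.$$
Thus $\rho^{-\gamma}dx\,d\xi$ is bounded by a constant times
$$\mathcal V^{1-\gamma}\prod_j|\xi_j|^{-\gamma}|\alpha(s_j)|^{-1/2}\,ds\,d\xi.$$
The roots of $\alpha$ are simple, so this is integrable on bounded sets for $\gamma<1$. $\square$

## 6. Computing the eigenfunctions

The precomputation in Remark 4.4 starts from the eigenfunctions. On a closed manifold we can instead pass through the levels in the opposite order and obtain the eigenfunctions at the end. This involves dense linear algebra on each block, so we need the sum of the cubes of the ranks. We use the standard fact that a singular value or Hermitian eigenvalue decomposition of size $n\le h^{-\mathcal O(1)}$, with backward error a fixed power of $h$, costs $n^3$ operations up to a power of $\log(1/h)$.

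**Theorem 6.1.** *Let $P$ be a quantum integrable system on a closed manifold. Let $\Lambda$ be compact, assume $(S_2)$, and fix $\delta,A>0$. For small $h$, a randomized algorithm computes points $\tilde\lambda_1,\dots,\tilde\lambda_N\in\mathbb R^d$ and an evaluation scheme from the coefficients of $P$ in $\mathcal O(h^{-d-\delta})$ operations. With probability $1-\mathcal O(h^A)$, the following hold.*

*(a) There is a set $\Lambda'\supset\Lambda$, within distance $o(1)$ of $\Lambda$, such that the span of the joint eigenfunctions with labels in $\Lambda'$ has an orthonormal basis $\tilde\varphi_1,\dots,\tilde\varphi_N$ satisfying*
$$\|(P_j-\tilde\lambda_{n,j})\tilde\varphi_n\|\le h^A\qquad\text{for all }j,n.$$

*(b) The scheme evaluates $\sum_nc_n\tilde\varphi_n$ with the cost and accuracy stated in Theorem 4.3.*

The rest of this section proves the theorem. We apply Sections 3 and 4 to a compact neighbourhood of $\Lambda$ in $\Lambda^+$. We also translate all cells by one random vector, uniform in $[0,\eta_0)^d$. The algorithm visits only cells that meet $\Lambda$.

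### 6.1. Three properties of the filtered operators

Choose real cutoffs $\chi_\iota$, supported in the coordinate cubes, with $\sum_\iota\chi_\iota^2=1$. Let $\mathcal Tu$ list the inner products of $u$ with the functions $\chi_\iota g_z$, $z\in X$, over all charts.

Let $(\varphi_n)$ be an orthonormal joint eigenbasis. By the proof of Lemma 3.1, the vectors $\mathcal T\varphi_n$ with labels near $\Lambda$ are orthonormal up to negligible errors, and $\varphi_n=\mathcal T^*\mathcal T\varphi_n+\mathcal O(h^\infty)$ uniformly.

For a cell $Q$ of level $i$, write $\mu_n=(\lambda_n-\lambda_Q)/\eta_i$ and set $\mu_{n,0}=1$. With $G$ as in Proposition 4.1, define the Hermitian matrices
$$H_j^Q=\sum_nG(\mu_n)\mu_{n,j}(\mathcal T\varphi_n)(\mathcal T\varphi_n)^*,\qquad0\le j\le d.$$
After a negligible change that makes the vectors exactly orthonormal, these matrices commute. They have three further properties.

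*Low rank.* The proof of Proposition 4.1 is unchanged if the rows of $T_B$ use the wave packets $\chi_\iota g_z$. Hence the rows of $[H_0^Q\ \cdots\ H_d^Q]$ in a box $B$ are, to within any fixed power of $h$, of rank at most $b^+(B,Q)$. Here $b^+$ is the sum of $b$ over $Q$ and its $3^d-1$ neighbours. The bound (4.3) also holds for $b^+$.

*Locality.* Put $G_j(\mu)=G(\mu)\mu_j$. The entry of $H_j^Q$ belonging to frame functions $e$ and $e'$ equals
$$\langle\chi F[G_j]e,e'\rangle+\mathcal O(h^\infty), \tag{6.1}$$
computed in the chart of $e$. To see this, expand in the $\varphi_n$. The terms with $\lambda_{n,1}>1/h$ are negligible in total, because $\|P_1^me'\|\le C_m$. The others are polynomially many and have polynomially bounded labels, so (3.5) applies.

Cutoffs and changes of coordinates preserve wave packets. Therefore Section 3.3 and (3.2) show that the entries between boxes more than $CR^{-i}$ apart in $T^*M$ are negligible.

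*Refinement.* Let $Q'\subset Q$ be a cell of level $i-1$. Its scaled variable is $\mu'=R(\mu-\mu_*)$ for some $\mu_*$ with $|\mu_*|_\infty\le\frac12$. In particular, $G(\mu')\ne0$ implies $G(\mu)=1$.

Take a real $\vartheta\in C_c^\infty((\frac12,\frac32))$ with $\vartheta(1)=1$, and define on $\mathbb R\times\mathbb R^d$
$$\Psi_j(m_0,m)=\vartheta(m_0)\,G_j\big(R(m/m_0-\mu_*)\big).$$
Then $\Psi_j(0)=0$ and $\Psi_j(G(\mu),G(\mu)\mu)=G_j(\mu')$ for every $\mu$. Thus
$$H_j^{Q'}=\Psi_j(H_0^Q,\dots,H_d^Q)+\mathcal O(h^\infty). \tag{6.2}$$

For an arbitrary Hermitian tuple $H$, define $\Psi_j(H)=\sum_k\hat\Psi_j(k)e^{ik\cdot H}$, using the Fourier series on $[-\pi,\pi]^{d+1}$. Derivatives of $\Psi_j$ of order $l$ are $\mathcal O(R^l)$. The terms with $|k|>R^2$ are therefore negligible, and $H\mapsto\Psi_j(H)$ has Lipschitz constant $R^{\mathcal O(1)}$.

For bounded $H$, we may replace each remaining exponential by its Taylor polynomial of degree $R^3$. So $\Psi_j(H)$ costs $R^{\mathcal O(1)}$ matrix products. Since $\Psi_j(0)=0$, we also have $\Psi_j(VHV^*)=V\Psi_j(H)V^*$ for every isometry $V$.

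### 6.2. Passing through the levels

For each cell we maintain an approximation
$$H_j^Q\approx V_QM_j^QV_Q^*. \tag{6.3}$$
The isometry $V_Q$ is block diagonal with respect to the boxes, and is stored as a product of factors. The Hermitian matrices $M_j^Q$ couple only boxes at distance $\mathcal O(R^{-i})$.

*Initialization.* At level $i_*$, let $V_Q$ be the inclusion of the boxes with $\operatorname{dist}(p(B),\lambda_Q)\le CR\eta_{i_*}$. The other rows are negligible by iteration of (3.3). There are $R^{\mathcal O(1)}h^{-d}$ entries to compute, and each costs $R^{\mathcal O(1)}$ operations, as follows.

In (6.1), let $S$ consist of the lattice points within $R^2\sqrt h$ of the centre of $e$. For $|s|\le R$, Lemma 3.2 gives $W(s)e=T_S^*T_SW(s)e+\mathcal O(h^\infty)$. Duhamel's formula then yields
$$T_SW(s)e=\exp\big(is\cdot T_S(\tilde P-\lambda_Q)T_S^*/\eta_{i_*}\big)T_Se+\mathcal O(h^\infty).$$
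The matrices in the exponent have size and norm $R^{\mathcal O(1)}$. It remains to compute their entries, the integral over $s$, and the inner products with $e$ and $e'$. After rescaling, each is the integral of a smooth, rapidly decaying function whose derivatives of order $l$ are $\mathcal O(R^{C(l+1)})$. The trapezium rule with $R^{\mathcal O(1)}$ nodes computes these with negligible error. The same applies to the $\hat\Psi_j(k)$.

*One refinement.* For each $Q'\subset Q$ of level $i-1$, perform three steps.

1. Compute $M_j'=\Psi_j(M^Q)$ and take its Hermitian part. Group its rows and columns by boxes of level $i-1$, and delete the blocks between distant boxes.
2. For each box $B'$ of level $i-1$, compute the singular value decomposition of the corresponding rows of $[M_0'\ \cdots\ M_d']$. Keep the left singular vectors whose singular values exceed twice the current error bound. Together they form a block-diagonal isometry $Z_{Q'}$.
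3. Set $V_{Q'}=V_QZ_{Q'}$ and $M_j^{Q'}=Z_{Q'}^*M_j'Z_{Q'}$.

By (6.2) and locality, step 1 approximates $H_j^{Q'}$. By the low-rank property, step 2 keeps at most $b^+(B',Q')$ vectors in the box $B'$.

A refinement multiplies the error bound by at most $h^{-C}$, where $C$ depends only on $d$. There are boundedly many levels and the initial error is negligible. The error $\epsilon$ in (6.3) at level $0$ can therefore be made any prescribed power of $h$.

All matrices that occur couple each box to only $R^{\mathcal O(1)}$ others. Hence the cost is $R^{\mathcal O(1)}$ times the sum of the cubes of the block sizes. By (4.3) with $\kappa=2$, this is $\mathcal O(h^{-d-\delta})$.

### 6.3. The final diagonalization

At level $0$ we diagonalize a random linear combination of the $M_j^Q$, as in [15]. Choose $\theta$ uniformly on the unit sphere of $\mathbb R^{d+1}$. By a union bound, outside an event of probability $h^{-\mathcal O(1)}\epsilon^{1/4}$, the following hold for every $Q$:

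- any two joint eigenvalues $m,m'$ of $H^Q$ satisfy $|\theta\cdot(m-m')|\ge\epsilon^{1/4}|m-m'|$;
- no $\mu_n$ is within $\epsilon^{1/4}$ of the boundary of $[-\frac12,\frac12]^d$.

Compute an orthonormal eigenbasis of $\theta\cdot M^Q$. The cost is again bounded by (4.3). For each eigenvector $y$, put $u=V_Qy$. By (6.3), there is a joint eigenvalue $m$ of $H^Q$ with $\|\theta\cdot(H^Q-m)u\|=\mathcal O(\epsilon)$. The first property then gives
$$\|(H_j^Q-m_j)u\|=\mathcal O(\epsilon^{3/4}),\qquad0\le j\le d.$$
In particular, the Rayleigh quotients $\tilde m_j=y^*M_j^Qy$ determine $m$ to this accuracy.

Keep $y$ if $\tilde m$ is within $\epsilon^{1/2}$ of the set $\{1\}\times[-\frac12,\frac12]^d$, and assign it the label
$$\tilde\lambda=\lambda_Q+\eta_0(\tilde m_1,\dots,\tilde m_d).$$
The joint eigenvalues that come from labels in $Q$ lie in this set. By the second property, all the others are at distance at least $c\epsilon^{1/4}$ from it.

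Let $\mathcal H_Q$ be the span of the $\mathcal T\varphi_n$ with $\lambda_n\in Q$. The retained vectors $u$ are within $\mathcal O(\epsilon^{1/2})$ of $\mathcal H_Q$, and the discarded ones are equally close to its orthogonal complement. Moreover, $\mathcal H_Q$ is within $\mathcal O(\epsilon)$ of the range of $V_Q$, because $H_0^Q$ acts on it as the identity. The retained vectors are therefore within $h^{-\mathcal O(1)}\epsilon^{1/2}$ of an orthonormal basis of $\mathcal H_Q$.

The corresponding combinations of the $\varphi_n$ are the functions $\tilde\varphi_n$. On $\mathcal H_Q$, the matrix $H_j^Q$ represents $(P_j-\lambda_{Q,j})/\eta_0$. Taking $\epsilon$ to be a sufficiently high power of $h$ proves (a), with $\Lambda'$ the union of the cells of level $0$ that meet $\Lambda$.

For (b), form the combination of the retained vectors $y$ in each cell of level $0$. Apply the factors $Z_{Q'}$ one level at a time, adding the results for cells with the same parent. This costs $R^{\mathcal O(1)}$ times the sum of the squares of the block sizes, and it approximates $\mathcal T\sum_nc_n\tilde\varphi_n$. The last step of Theorem 4.3 then gives the values at the $x_k$. This completes the proof of Theorem 6.1. $\square$

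## Conclusion

Under a condition on the size of its singular set, a quantum integrable system has an almost linear eigenfunction transform. This extends fast transforms from the disc and the sphere to ellipses, ellipsoids, Liouville tori and nonseparable systems. On a closed manifold satisfying $(S_2)$, an approximate eigenbasis for an energy window can be computed at the same cost.

The results are complexity bounds. We have not implemented the algorithms or tracked the dependence of the constants on $\delta$ and $A$. Systems that violate $(S_1)$ are not covered, and we have not proved an almost linear precomputation for domains with boundary.

## References

[1] R. F. V. Anderson, *The Weyl functional calculus*, J. Funct. Anal. 4 (1969).

[2] F. M. Arscott, *Periodic Differential Equations*, Pergamon, 1964.

[3] P. G. Beckman and M. O'Neil, *A nonuniform fast Hankel transform*, arXiv:2411.09583.

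[4] P. G. Beckman, S. F. Potter and M. O'Neil, *A butterfly-accelerated manifold harmonic transform*, arXiv:2605.21828.

[5] A. V. Bolsinov and A. T. Fomenko, *Integrable Hamiltonian Systems: Geometry, Topology, Classification*, Chapman & Hall/CRC, 2004.

[6] E. J. Candès and L. Demanet, *The curvelet representation of wave propagators is optimally sparse*, Comm. Pure Appl. Math. 58 (2005).

[7] E. J. Candès, L. Demanet and L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul. 7 (2009).

[8] Y. Colin de Verdière, *Spectre conjoint d'opérateurs pseudo-différentiels qui commutent II*, Math. Z. 171 (1980).

[9] M. Combescure and D. Robert, *Semiclassical spreading of quantum wave packets and applications near unstable fixed points of the classical flow*, Asymptot. Anal. 14 (1997).

[10] E. Cordero, F. Nicola and L. Rodino, *Exponentially sparse representations of Fourier integral operators*, arXiv:1301.1599.

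[11] I. Daubechies, A. Grossmann and Y. Meyer, *Painless nonorthogonal expansions*, J. Math. Phys. 27 (1986).

[12] J. R. Driscoll and D. M. Healy, *Computing Fourier transforms and convolutions on the 2-sphere*, Adv. Appl. Math. 15 (1994).

[13] A. Dutt and V. Rokhlin, *Fast Fourier transforms for nonequispaced data*, SIAM J. Sci. Comput. 14 (1993).

[14] J. A. Foxman and J. M. Robbins, *Singularities, Lax degeneracies and Maslov indices of the periodic Toda chain*, Nonlinearity 18 (2005).

[15] H. He and D. Kressner, *Randomized joint diagonalization of symmetric matrices*, SIAM J. Matrix Anal. Appl. 45 (2024).

[16] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. 117 (1967).

[17] N. F. Marshall, O. Mickelin and A. Singer, *Fast expansion into harmonics on the disk: a steerable basis with fast radial convolutions*, SIAM J. Sci. Comput. 45 (2023).

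[18] E. Michielssen and A. Boag, *A multilevel matrix decomposition algorithm for analyzing scattering from large structures*, IEEE Trans. Antennas Propag. 44 (1996).

[19] W. Miller, Jr., *Symmetry and Separation of Variables*, Addison-Wesley, 1977.

[20] M. O'Neil, F. Woolfe and V. Rokhlin, *An algorithm for the rapid evaluation of special function transforms*, Appl. Comput. Harmon. Anal. 28 (2010).

[21] V. Rokhlin and M. Tygert, *Fast algorithms for spherical harmonic expansions*, SIAM J. Sci. Comput. 27 (2006).

[22] A. Townsend, *A fast analysis-based discrete Hankel transform using asymptotic expansions*, arXiv:1501.01652.

[23] J. Vey, *Sur certains systèmes dynamiques séparables*, Amer. J. Math. 100 (1978).

[24] H. Volkmer, *Multiparameter Eigenvalue Problems and Expansion Theorems*, Lecture Notes in Math. 1356, Springer, 1988.

[25] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983).

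[26] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
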